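# RECIPROCITY AND UNIQUENESS IN THE CONTROL OF A REACTION-DIFFUSION SYSTEM BY DIAGONALLY DOMINANT THERMOSTATS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction-diffusion equation controlled by finitely many ideal thermostats, with point sensors and lagging devices, is studied. The device profiles and weights are nonnegative and independent of time, the reaction term is smooth, and the data are smooth near the sensors. Each relay is assumed to dominate, at its own sensor, the other relays together with the drift of the process. Under these assumptions a necessary and sufficient condition for local uniqueness is proved: the gain matrix of the sensors initially at rest at their set points must satisfy Kolmogorov's cycle condition. If this condition fails, by however little, a continuum of solutions leaves the set points through infinitely many switchings. Thus one or two such thermostats always determine the process locally, whereas with three or more, a stationary state at the set points can be made unstable by an arbitrarily small change of the weights. The proof builds a self-similar oscillation one relay at a time and transfers it to the parabolic system by a fixed point argument.

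## 1 Introduction

We consider a reaction-diffusion process regulated by $m$ devices, which are switched by $n$ sensors:

$$
\begin{cases}
u_t-\Delta u=f(u)+\sum_{j=1}^m g_j(x)\kappa_j(t) & \text{in } \Omega\times(0,T),\\
\beta_j\dot\kappa_j+\kappa_j=-\sum_{k=1}^n\alpha_{jk}s_k(t), & j=1,\dots,m,\\
\partial u/\partial n=0 & \text{on } \partial\Omega\times(0,T),\\
u(\cdot,0)=u_0,\quad \kappa(0)=\kappa^0,
\end{cases}\tag{1.1}
$$

$$
s_k(t)\in \operatorname{Sgn} y_k(t),\qquad y_k(t):=u(x_k,t)-u_k^*,\qquad k=1,\dots,n. \tag{1.2}
$$

Here $x_k$ are the measurement points, $u_k^*$ the set points, $g_j$ the device profiles, $\beta_j$ the lags and $\alpha_{jk}$ the weights. We write $\operatorname{sgn}$ for the sign function, with $\operatorname{sgn}0=0$, and $\operatorname{Sgn}$ for its convexification, with $\operatorname{Sgn}0=[-1,1]$.

This control law was proposed by Dudziuk and Niezgódka [4], following work on thermostats acting through the boundary [6], [7]. They proved existence for the convexified law. They left open uniqueness for the discontinuous switch, and their theorem does not cover the original law $s_k=\operatorname{sgn}y_k$. Dudziuk [3] later proved uniqueness for Lipschitz switching functions and averaged measurements.

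The closest results on discontinuous switches concern linear ordinary differential equations. Because of the lag, the relays in (1.1) first appear in the second derivative of $y$, which is the case of *relative degree two*. For a single relay, stability in this case was analysed by Anosov [1]. Pogromsky, Heemels and Nijmeijer [11] showed that a single relay with positive gain has unique Filippov solutions in relative degrees one and two, and gave a counterexample in higher degree. See also [12] for systems with one switching surface. For several relays, Lootsma, van der Schaft and Çamlıbel [10] obtained uniqueness from positivity of principal minors. Their class of solutions excludes switchings that accumulate backwards in time.

The objective here is to decide uniqueness among all solutions, for any number of relays, when each relay dominates its own sensor. The answer depends on the *gain matrix*

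$$
G_{kl}=\sum_{j=1}^m \frac{g_j(x_k)\,\alpha_{jl}}{\beta_j}. \tag{1.3}
$$

For example, take three dominant thermostats at rest at their set points, with smooth data. The solution is locally unique if and only if

$$G_{12}G_{23}G_{31}=G_{21}G_{32}G_{13}.$$

The size of the discrepancy is irrelevant, and so are the eigenvalues of $G$. The criterion also holds for linear relay systems with a nonnegative dominant gain matrix, where it appears to be new as well.

The mechanism is the following. Each error $y_k$ behaves as an oscillator, and switchings exchange energy between oscillators at fixed rates. If these rates are consistent around every cycle, a weighted total energy is conserved to leading order. Otherwise energy might be gained by passing it around a cycle. The main work is to show that the autonomous system does this for every inconsistent dominant matrix, without any smallness or genericity assumption.

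The consistency condition is Kolmogorov's criterion for reversible Markov chains [9]. Weighted energies of this kind are known for nonreciprocally interacting particles [8]. Self-similar switching goes back to Fuller [5]. Our use of large numbers of fast oscillations as free parameters is in the spirit of the anti-integrable limit [2].

Section 2 defines solutions and states the main theorems. Section 3 derives consequences for the control system. Section 4 contains the proofs, and the parabolic estimates are collected in Section 5.

## 2 Definition of solutions for system (1.1)–(1.2) and the main theorems

Throughout the paper we assume:

- **(I)** $\Omega\subset\mathbb R^d$ is a bounded domain with $C^1$ boundary, and $x_1,\dots,x_n\in\Omega$ are distinct.
- **(II)** $f\in C^\infty(\mathbb R)$ and $f(r)r\le c_1+c_2r^2$ for some $c_1,c_2>0$.
- **(III)** $u_0,g_j\in L^\infty(\Omega)$ are of class $C^\infty$ near each $x_k$, and $g_j\ge0$.
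- **(IV)** $\beta_j>0$, $\kappa^0\in\mathbb R^m$, $\alpha_{jk}\ge0$ and $\sum_k\alpha_{jk}=1$.

An *input* is a measurable function $s:[0,T]\to[-1,1]^n$. The following description of the open loop is proved in the Appendix.

**Proposition 2.1.** *For every input, (1.1) has a unique bounded weak solution, and $u(\cdot,t)$ is smooth near each $x_k$. Moreover $y\in W^{2,\infty}(0,T;\mathbb R^n)$ and*

$$\ddot y=p-Gs, \tag{2.1}$$

*where the drift $p=p[s]$ is*

$$
p_k=\Big[(\Delta+f'(u))\Big(\Delta u+f(u)+\sum_j g_j\kappa_j\Big)\Big](x_k)-\sum_j \frac{g_j(x_k)\kappa_j}{\beta_j}. \tag{2.2}
$$

*The vectors $y(0)$, $\dot y(0)$ and $p^0:=p(0)$ do not depend on $s$. There is a constant $C_0$ such that, for all inputs,*

$$
|p[s](t)-p[s](t')|\le C_0|t-t'|,\qquad |p[s](t)-p[\tilde s](t)|\le C_0\int_0^t|s-\tilde s|. \tag{2.3}
$$

**Definition 2.1.** A *solution* is an input $s$, together with the corresponding $(u,\kappa)$, for which (1.2) holds almost everywhere. It is *strict* on an interval if $s=\operatorname{sgn}y$ almost everywhere on that interval.

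Solutions exist, and every solution on a shorter interval extends to $[0,T]$ (Lemma 5.1). Since $u(\cdot,t)$ again satisfies (III), statements made at time $0$ can be applied at any later time.

**Remark.** In Definition 2.1 each relay sends the same value to all devices. In [4] the devices may select different values from $\operatorname{Sgn}0$. Our solutions are therefore solutions in the sense of [4], and the two notions agree when each sensor feeds only one device. Strict solutions solve the single-valued system (3.6) of [4].

**Definition 2.2.**

a) A nonnegative matrix $G$ is *reciprocal* if, for all distinct indices $k_1,\dots,k_r$ with $r\ge3$,

$$G_{k_1k_2}G_{k_2k_3}\cdots G_{k_rk_1}=G_{k_2k_1}G_{k_3k_2}\cdots G_{k_1k_r}. \tag{2.4}$$

b) A pair $(G,p)$, with $G$ nonnegative and $p\in\mathbb R^n$, is *dominant* if

$$G_{kk}>\sum_{l\ne k}G_{kl}+|p_k|\qquad\text{for every }k. \tag{2.5}$$

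c) Sensor $k$ is *on target* at time $t$ if $y_k(t)=\dot y_k(t)=0$.

By (2.1), dominance means that setting $s_k=\pm1$ determines the sign of $\ddot y_k$, whatever the other relays do. We write $G_{JJ'}$ for the submatrix with rows in $J$ and columns in $J'$. A matrix is *irreducible* if the graph with an arrow $k\to l$ whenever $G_{kl}\neq0$ is strongly connected.

The main result is the following.

**Theorem 2.1.** *Assume (I)–(IV) and let $(G,p^0)$ be dominant. Let $Z$ be the set of sensors on target at time $0$.*

*a) If $G_{ZZ}$ is reciprocal, as it always is when $|Z|\le2$, then all solutions coincide on some interval $[0,T_0]$ with $T_0>0$. On this interval $y_k=0$ for $k\in Z$.*

*b) If $G_{ZZ}$ is not reciprocal, there is a continuum of solutions, no two of which coincide on any interval $[0,\varepsilon]$. Each has infinitely many switchings accumulating at $0$ and satisfies $\max_{k\in Z}|y_k(t)|\ge ct^2$ for some $c>0$ and all small $t$. If $G_{ZZ}$ is also irreducible, each of them is strict near $t=0$.*

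Starting away from the set points does not always prevent branching.

**Theorem 2.2.** *Assume (I)–(IV). Let $(G,p^0)$ be dominant, let $G$ be irreducible and not reciprocal, and let all sensors be on target at time $0$. Then there are functions $\psi\in C_c^\infty(\Omega)$, arbitrarily small in any $C^i$ norm, with the following property. For the initial data $(u_0+\psi,\kappa^0)$ all $y_k(0)$ are nonzero, and the solution is unique up to a time $t_*\in(0,T)$. At $t_*$ all sensors are on target, and the solution has a continuum of continuations.*

## 3 Consequences for the closed-loop control system

Assumptions (I)–(IV) remain in force. In a reciprocal network, uniqueness lasts as long as dominance.

**Corollary 3.1.** *Let $G$ be reciprocal. If $(G,p(t))$ is dominant for $0\le t<T$ along some solution, then there is no other solution with the same data.*

*Proof.* Principal submatrices of $G$ are reciprocal. If another solution agreed with the given one on a maximal interval $[0,t']$ with $t'<T$, Theorem 2.1 a) at time $t'$ would give a contradiction. $\square$

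Next we turn to the original, single-valued law. Here reciprocity is an obstruction to existence.

**Corollary 3.2.** *Let $G$ be irreducible, let $(G,p^0)$ be dominant with $p^0\ne0$, and let all sensors be on target at time $0$. A solution which is strict near $t=0$ exists if and only if $G$ is not reciprocal. In that case there is a continuum of them.*

*Proof.* If $G$ is reciprocal, then $y=0$ near $t=0$. Hence $Gs=p\neq0$ and $s\ne\operatorname{sgn}y$ there. The converse is Theorem 2.1 b). $\square$

With three or more dominant thermostats, stability at the set points cannot be robust with respect to the weights.

**Corollary 3.3.** *Let $n\ge3$, and let $(u_0,\kappa^0)$ be a stationary solution with $y=0$ and $(G,p^0)$ dominant. There are weights satisfying (IV), arbitrarily close to $\alpha$, for which the same state is stationary and is also the initial value of nonstationary solutions. In particular it is then Lyapunov unstable in $L^\infty(\Omega)\times\mathbb R^m$.*

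*Proof.* The stationary input is $\sigma=G^{-1}p^0$, which lies in $(-1,1)^n$ by Lemma 4.1 below. Replace $\alpha$ by $\alpha S$, where $S$ is close to the identity and has positive entries and unit row sums. The state remains stationary, with input $S^{-1}\sigma$, and $p^0$ is unchanged. The new gain matrix is $GS$, and $(GS,p^0)$ is dominant.

Since $G$ is invertible, these matrices $GS$ fill an open subset of the affine space of matrices with the same row sums as $G$. The off-diagonal entries are free coordinates on that space. So $S$ can be chosen such that $GS$ violates (2.4), and Theorem 2.1 b) applies. $\square$

A small error in the position of a sensor can have the same effect. Take the Allen–Cahn term $f(u)=u-u^3$, zero initial data and set points, $m=n=3$, $\alpha=I$ and

$$g_j(x)=M\exp(-|x-\xi_j|^2/\ell^2),\qquad M>0,$$

with distinct centres $\xi_j\in\Omega$. Then $p^0=0$, and dominance holds if $\ell$ is small and each $x_k$ is close to $\xi_k$. Condition (2.4) becomes

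$$x_1\cdot(\xi_2-\xi_3)+x_2\cdot(\xi_3-\xi_1)+x_3\cdot(\xi_1-\xi_2)=0.$$

With the sensors exactly at the centres, the zero solution is the only one. Any small displacement of $x_1$ not orthogonal to $\xi_2-\xi_3$ destroys uniqueness, whatever the power $M$.

## 4 The proof of the main theorems

After two algebraic lemmas (Subsection 4.1), we prove uniqueness by an energy estimate (Subsection 4.2). The central step is Subsection 4.3, where a self-similar solution is constructed for a frozen drift. The true drift is restored in Subsection 4.4, and the proofs are completed in Subsection 4.5.

### 4.1 Properties of the gain matrix

Directly from (2.5), if $(G,p)$ is dominant and $|s_l|\le1$ for $l\notin J$, then

$$(G_{JJ},\ p_J-G_{JJ^c}s_{J^c})\quad\text{is dominant.} \tag{4.1}$$

**Lemma 4.1.** *Let $(G,p)$ be dominant.*

*a) All principal minors of $G$ and $G^{-1}$ are positive.*

*b) Suppose $s\in\mathbb R^n$ satisfies $(p-Gs)_k=0$ for $k\in R$ and $|s_k|\le1$ for $k\notin R$. Then $|s_k|<1$ for $k\in R$. In particular $G^{-1}p\in(-1,1)^n$.*

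*Proof.* By Gershgorin's theorem, the eigenvalues of each principal submatrix of $G$ have positive real parts. Together with Jacobi's identity $\det (G^{-1})_{JJ}=\det G_{J^cJ^c}/\det G$, this gives a).

For b), choose $k\in R$ with $|s_k|$ maximal. If $|s_k|\ge1$, then

$$G_{kk}|s_k|\le |p_k|+|s_k|\sum_{l\ne k}G_{kl}<G_{kk}|s_k|,$$

which is impossible. $\square$

A *symmetrizer* of a matrix $B$ is a nonzero real diagonal matrix $D=\operatorname{diag}(D_k)$ such that $DB$ is symmetric. The next lemma is a form of Kolmogorov's criterion [9].

**Lemma 4.2.** *Let $G$ be nonnegative, irreducible and invertible. Then $B=G^{-1}$ is irreducible. If $G$ is reciprocal, $B$ has a symmetrizer with positive diagonal. Otherwise $B$ has no symmetrizer.*

*Proof.* Inverses of block triangular matrices are block triangular, so $B$ is irreducible. The identities $DG=G^{\mathsf T}D$ and $DB=B^{\mathsf T}D$ are equivalent, so $G$ and $B$ have the same symmetrizers.

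Let $G$ be reciprocal. Every arrow between distinct indices lies on a simple cycle, so its reverse is also an arrow. The positive numbers $G_{kl}/G_{lk}$ attached to the arrows have product $1$ around simple cycles, and hence around all closed paths. They are therefore of the form $D_l/D_k$ with all $D_k>0$. This gives the symmetrizer.

Conversely, let $D_kG_{kl}=D_lG_{lk}$ with $D\ne0$. If $D_k\ne0$ and $G_{kl}\ne0$, then $D_l\ne0$. By irreducibility all $D_k$ are nonzero. Multiplying the identities around a cycle gives (2.4). $\square$

The strongly connected components of the graph of $G_{ZZ}$ will be called its *classes*. They can be ordered as $J_1,J_2,\dots$ so that $G_{J_aJ_b}=0$ for $a<b$. Every cycle lies in one class. Hence $G_{ZZ}$ is reciprocal if and only if all the blocks $G_{J_aJ_a}$ are.

### 4.2 Uniqueness in the reciprocal case

By Proposition 2.1, $\ddot y$ is bounded uniformly over all inputs. We can thus fix $T_0\in(0,T)$ and signs $\bar s_k=\pm1$, $k\notin Z$, such that for every input

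$$
\operatorname{sgn}y_k=\bar s_k\ \text{ on }(0,T_0]\quad(k\notin Z),\qquad (G,q)\text{ is dominant whenever }|q-p^0|\le C_0T_0. \tag{4.2}
$$

*Proof of Theorem 2.1 a).* Consider any solution. We show by induction on $a$ that, on $[0,T_0]$, $y_{J_a}=0$ and $s_{J_a}$ agrees almost everywhere with a Lipschitz function.

For $J=J_a$ we have $\ddot y_J=q-G_{JJ}s_J$, where

$$q=p_J-G_{JZ^c}\bar s-\sum_{b<a}G_{JJ_b}s_{J_b}.$$

This function is Lipschitz, and $(G_{JJ},q(t))$ is dominant by (4.1). Put $B=G_{JJ}^{-1}$ and $\sigma=Bq$. By Lemma 4.1 and compactness, $|\sigma_k|\le1-c$ on $[0,T_0]$ for some $c>0$.

Let $D$ be a positive symmetrizer of $B$. The symmetric matrix $DB$ has positive principal minors, so it is positive definite. Set

$$H=\tfrac12\,\dot y_J^{\mathsf T}DB\,\dot y_J+\sum_{k\in J}D_k\big(|y_k|-\sigma_ky_k\big).$$

Almost everywhere, $B\ddot y_J=\sigma-s_J$ and $\frac{d}{dt}|y_k|=s_k\dot y_k$. Therefore

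$$\dot H=-\sum_{k\in J}D_k\dot\sigma_ky_k\le CH.$$

Since $H(0)=0$, we obtain $y_J=0$ and $s_J=\sigma$. This completes the induction.

Every solution consequently satisfies $s_Z=G_{ZZ}^{-1}(p_Z-G_{ZZ^c}\bar s)$ on $[0,T_0]$. For two solutions, (2.3) gives $|s-\tilde s|(t)\le C\int_0^t|s-\tilde s|$. Gronwall's inequality yields $s=\tilde s$. $\square$

### 4.3 Construction of a self-similar solution

This subsection is finite-dimensional. Its aim is the following theorem.

**Theorem 4.1.** *Let $(G,p)$ be dominant, with $G$ irreducible and not reciprocal. Then there are $\lambda>1$ and a solution $Y\in C^{1,1}((0,\infty);\mathbb R^n)$ of*

$$\ddot Y=p-G\operatorname{sgn}Y,\qquad Y(\lambda t)=\lambda^2Y(t). \tag{4.3}$$

*Every component of $Y$ has zeros, all these zeros are simple, and no two components vanish simultaneously.*

Put $B=G^{-1}$ and $\sigma=Bp$, so that the equation reads $B\ddot Y=\sigma-\operatorname{sgn}Y$. Order the indices by the length of a shortest path to the index $1$ in the graph of $B$. Then

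$$\text{for each }k\ge2\text{ there is }l<k\text{ with }B_{kl}\ne0. \tag{4.4}$$

Let $B_{[r]}$ be the leading $r\times r$ block of $B$, and let $\sigma_{[r]}=(\sigma_1,\dots,\sigma_r)$. We construct one turn of the spiral (4.3) by induction on $r$.

#### Turns

A *word* is an $L$-periodic sequence $s^j\in\{-1,1\}^r$, $j\in\mathbb Z$, such that $s^{j+1}-s^j$ has exactly one nonzero coordinate. We denote this coordinate by $k(j)$ and its value by $\epsilon_j=\pm2$.

**Definition 4.1.** A *turn of order $r$* consists of a word, times $0=t_0<\dots<t_L$, a *multiplier* $\lambda>0$ and a function $z\in C^1([0,t_L];\mathbb R^r)$ such that

$$
B_{[r]}\ddot z=\sigma_{[r]}-s^j\ \text{ on }(t_{j-1},t_j),\qquad z(t_L)=\lambda^2z(0),\qquad \dot z(t_L)=\lambda\dot z(0).
$$

Its *offsets* are the numbers $\vartheta_j=z_{k(j)}(t_j)$, $1\le j\le L$.

a) The turn is *exact* if its offsets vanish, the resulting zeros $z_{k(j)}(t_j)=0$, $0\le j\le L$, are simple and are the only zeros of the components, and $\operatorname{sgn}z=s^j$ on $(t_{j-1},t_j)$.

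b) An exact turn is *regular* if it belongs to a family of turns with the same word, parametrized by their offsets $\vartheta$ in a neighbourhood of $0\in\mathbb R^L$, in which $t_j,\lambda,z(0),\dot z(0)$ are $C^1$ functions of $\vartheta$.

A turn can be continued by $z(t_L+\lambda t)=\lambda^2z(t)$ and restarted at $t_1$. Its offsets then become $(\vartheta_2,\dots,\vartheta_L,\lambda^2\vartheta_1)$. Along a family as in b), this change of parameters is a local diffeomorphism at $0$. So a regular turn remains regular when restarted at any of its switchings.

**Lemma 4.3.** *If $D$ is a symmetrizer of $B_{[r]}$, then every turn of order $r$ with multiplier $1$ satisfies $\sum_{j=1}^L D_{k(j)}\epsilon_j\vartheta_j=0$.*

*Proof.* The quantity

$$H_j=\tfrac12\dot z^{\mathsf T}DB_{[r]}\dot z+z^{\mathsf T}D(s^j-\sigma_{[r]})$$

is constant on $[t_{j-1},t_j]$. At $t_j$ we find $H_{j+1}-H_j=D_{k(j)}\epsilon_j\vartheta_j$. If $\lambda=1$, then $H_{L+1}=H_1$. $\square$

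**Lemma 4.4.** *There are regular turns of order $1$ with multiplier $1$ and arbitrarily many switchings.*

*Proof.* Since $B_{11}>0$ and $|\sigma_1|<1$, the solution of $B_{11}\ddot z=\sigma_1-\operatorname{sgn}z$ with $z(0)=0$, $\dot z(0)=1$ is periodic. Any number of its periods forms an exact turn.

Given small $\vartheta$ and $\lambda$ near $1$, start from $z(0)=\vartheta_L/\lambda^2$, $\dot z(0)=1$, and switch at the levels $\vartheta_j$. The crossings are transversal, so the switching times and the final velocity $V(\vartheta,\lambda)$ are smooth. As $V(0,\lambda)=1$, the implicit function theorem solves $V(\vartheta,\lambda)=\lambda$ for $\lambda$. $\square$

#### The equation for an additional relay

Let $r<n$, and write

$$
B_{[r+1]}=\begin{pmatrix}B_{[r]}&b\\ \hat b^{\mathsf T}&B_{r+1,r+1}\end{pmatrix},\qquad w=B_{[r]}^{-1}b,\qquad h=B_{[r]}^{-\mathsf T}\hat b,\qquad \mu=B_{r+1,r+1}-\hat b^{\mathsf T}w.
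$$

By (4.4), $h\ne0$. By Lemma 4.1, $\mu=\det B_{[r+1]}/\det B_{[r]}>0$.

Represent the unknown of order $r+1$ as $(z-wx,\,x)$, with $z\in\mathbb R^r$ and $x\in\mathbb R$. The equations become

$$
B_{[r]}\ddot z=\sigma_{[r]}-s,\qquad \mu\ddot x=a(s)-\operatorname{sgn}x,\qquad s=\operatorname{sgn}(z-wx), \tag{4.5}
$$

where $a(s)=\sigma_{r+1}+h^{\mathsf T}(s-\sigma_{[r]})$. Thus the old relays drive $x$ through $h$, while $x$ shifts their switching levels through $w$.

We have $|a(s)|<1$ for all $s\in\{-1,1\}^r$. Indeed, let $\xi=(B_{[r]}^{-1}(\sigma_{[r]}-s),0)\in\mathbb R^n$ and $s'=\sigma-B\xi$. The vector $s'$ begins with $(s,a(s))$, and $p-Gs'=\xi$. So Lemma 4.1 b) applies with $R=\{r+1,\dots,n\}$.

Now fix a regular turn $\bar z$ of order $r$, with times $\bar t_j$ and multiplier $\bar\lambda$, in which every relay switches. Call the switching $j$ *active* if $h_{k(j)}\ne0$. After restarting the turn, we may list the active switchings as

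$$0=j_0<j_1<\dots<j_K=L.$$

They divide the turn into $K$ *stages*, of lengths $\bar\tau_i=\bar t_{j_i}-\bar t_{j_{i-1}}$. On stage $i$, $a(s)$ has a constant value $a_i$. With $a_{K+1}=a_1$,

$$a_{i+1}-a_i=h_{k(j_i)}\epsilon_{j_i}\ne0. \tag{4.6}$$

For $j_{i-1}<j\le j_i$, put $\bar\phi_j=(\bar t_j-\bar t_{j_{i-1}})/\bar\tau_i\in(0,1]$.

Let $X_i$ solve

$$\mu\ddot X_i=a_i-\operatorname{sgn}X_i,\qquad X_i(0)=0,\quad \dot X_i(0)=1.$$

It is periodic, and a period $P_i$ consists of one positive and one negative parabolic arc. Every nonzero state can be written uniquely as

$$(x,\dot x)=\big(v^2X_i(\theta),\,v\dot X_i(\theta)\big),\qquad v>0,\quad \theta\in\mathbb R/P_i\mathbb Z.$$

We call $v$ the *speed* and $\theta$ the *phase*. The speed is determined by

$$\tfrac\mu2v^2=\tfrac\mu2\dot x^2+|x|-a_ix.$$

Where $x\ne0$ these coordinates are smooth, with Jacobian $-v^2$. During stage $i$ the speed is constant and $\dot\theta=1/v$.

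Suppose that stage $i$ ends with coordinates $(v,\theta)$. Then the next stage begins with coordinates $(\rho_i(\theta)v,\Theta_i(\theta))$, where $\Theta_i(\theta)\in[0,P_{i+1})$ and

$$\rho_i(\theta)^2=1-\tfrac2\mu(a_{i+1}-a_i)X_i(\theta). \tag{4.7}$$

The functions $\rho_i>0$ and $\Theta_i$ do not depend on $v$. They are $P_i$-periodic, and smooth where $X_i\ne0$. Also $\rho_i'\ne0$ where $\dot X_i\neq0$.

Define the set of admissible final phases by

$$
\mathcal A=\Big\{\theta\in\mathbb R^K:\ X_i(\theta_i)\dot X_i(\theta_i)\ne0\text{ for all }i,\quad \prod_{i=1}^K\rho_i(\theta_i)=\bar\lambda\Big\}.
$$

Here the $\theta_i$ are real numbers and are not reduced modulo $P_i$. Write $\omega_i=\Theta_{i-1}(\theta_{i-1})$ for the initial phase of stage $i$, with $\omega_1=\Theta_K(\theta_K)$. For $\theta\in\mathcal A$ set

$$
v_1=1,\qquad v_{i+1}=\rho_i(\theta_i)v_i,\qquad \zeta_j(\theta)=v_i^2X_i\big((1-\bar\phi_j)\omega_i+\bar\phi_j\theta_i\big)\quad(j_{i-1}<j\le j_i). \tag{4.8}
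$$

Finally, let $\mathcal A'=\{\theta\in\mathcal A:\zeta_j(\theta)\ne0\text{ for all }j\}$.

The next lemma realizes these phases, in the limit, by a small and fast oscillation of the new variable.

**Lemma 4.5.** *Let $\bar\theta\in\mathcal A'$. For every small $\delta>0$ there is a regular turn $(z^\delta-wx^\delta,x^\delta)$ of order $r+1$. It has the same multiplier as $z^\delta$, and $z^\delta$ is the turn in the family of $\bar z$ with offsets*

$$\vartheta_j=\delta^2w_{k(j)}\zeta_j^\delta,\qquad\text{where }\ \zeta_j^\delta\to\zeta_j(\bar\theta)\ \text{ as }\delta\to0. \tag{4.9}$$

*In particular the multipliers tend to $\bar\lambda$. The old relays switch as many times as before, and the number of switchings of the new relay tends to infinity.*

*Proof.* Let $\bar v,\bar\zeta$ be given by (4.8) at $\bar\theta$.

*Step 1: the numbers of oscillations.* The return times of a torus rotation to any neighbourhood of zero have bounded gaps. We can therefore choose integers $N_i=N_i(\delta)$ such that, as $\delta\to0$,

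$$
\delta N_iP_i\to\bar\tau_i/\bar v_i,\qquad \operatorname{dist}(N_i\bar\phi_j,\mathbb Z)\to0\quad(j_{i-1}<j\le j_i). \tag{4.10}
$$

*Step 2: the matching equations.* Regard $(v,\theta,\zeta)\in\mathbb R^K\times\mathbb R^K\times\mathbb R^L$ as independent unknowns near $(\bar v,\bar\theta,\bar\zeta)$. Let $z$ be the turn with offsets $\delta^2w_{k(j)}\zeta_j$. Its stage lengths $\tau_i$, fractions $\phi_j$ and multiplier $\lambda$ are functions of $\zeta$. They differ from their barred values by $O(\delta^2)$ in $C^1$.

On stage $i$ of this turn, put

$$x(t)=\delta^2v_i^2X_i\Big(\omega_i+\frac{t-t_{j_{i-1}}}{\delta v_i}\Big).$$

We impose the equations

$$
\begin{aligned}
\tau_i/v_i&=\delta\,(N_iP_i+\theta_i-\omega_i),\\
\rho_i(\theta_i)v_i&=v_{i+1},\qquad\text{where } v_{K+1}:=\lambda v_1,\\
\zeta_j&=v_i^2X_i\big(\phi_jN_iP_i+(1-\phi_j)\omega_i+\phi_j\theta_i\big)\qquad(j_{i-1}<j\le j_i).
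\end{aligned}\tag{4.11}
$$

The first line says that stage $i$ ends at the phase $\theta_i+N_iP_i$. The second then says that $x$ is $C^1$, with $x(t_L)=\lambda^2x(0)$ and $\dot x(t_L)=\lambda\dot x(0)$. The third says that $x(t_j)=\delta^2\zeta_j$.

Since $N_i=O(\delta^{-1})$, we have $N_i(\phi_j-\bar\phi_j)=O(\delta)$ in $C^1$. Since $\bar\zeta_j\ne0$, the functions $X_i$ are smooth near the limiting arguments. By (4.10), system (4.11) therefore converges in $C^1$, on a fixed neighbourhood of $(\bar v,\bar\theta,\bar\zeta)$, to

$$
\bar\tau_i/v_i=\bar\tau_i/\bar v_i,\qquad \rho_i(\theta_i)v_i=v_{i+1},\qquad \zeta_j=v_i^2X_i\big((1-\bar\phi_j)\omega_i+\bar\phi_j\theta_i\big),
$$

where now $v_{K+1}=\bar\lambda v_1$. The point $(\bar v,\bar\theta,\bar\zeta)$ solves this system. The Jacobian there is triangular, and it is invertible because $\rho_i'(\bar\theta_i)\ne0$. Hence, for small $\delta$, (4.11) has a solution with invertible Jacobian, which tends to $(\bar v,\bar\theta,\bar\zeta)$.

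*Step 3: exactness.* We have $x=O(\delta^2)$ and $\dot x=O(\delta)$. So $z-wx\to\bar z$ in $C^1$, after an affine identification of the time intervals. By construction, the component $k(j)$ of $z-wx$ vanishes at $t_j$. As $\bar z$ is exact, for small $\delta$ these zeros are simple, there are no others, and the signs agree with the word.

The zeros of $x$ are simple. They differ from all $t_j$ because $\zeta_j\neq0$. By (4.5), $(z-wx,x)$ is an exact turn of order $r+1$.

*Step 4: regularity.* Fix $\delta$. Prescribe small offsets $\vartheta'$ for the switchings of the old relays, and $\vartheta''$ for those of the new one. Take $z$ with offsets $\delta^2w_{k(j)}\zeta_j+\vartheta'_j$. On stage $i$, start $x$ with speed $\delta v_i$ and phase $\omega_i$, and switch the new relay at the levels $\vartheta''$ instead of at zero.

All these crossings are transversal and occur away from the $t_j$. Hence the values $x(t_j)$ and the final coordinates $(\delta\hat v_i,\hat\theta_i)$ of each stage are $C^1$ functions of $(v,\theta,\zeta,\vartheta',\vartheta'')$ near the solution of Step 2. Here $\hat\theta_i$ is chosen near $\theta_i$. We obtain a turn with the prescribed offsets by solving

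$$\hat\theta_i=\theta_i,\qquad \rho_i(\theta_i)\hat v_i=v_{i+1},\qquad \zeta_j=\delta^{-2}x(t_j). \tag{4.12}$$

Let $E_i$ be the difference of the two sides of the first line of (4.11). When $\vartheta'$ and $\vartheta''$ vanish, $\hat\theta_i-\theta_i=E_i/\delta$ and $\hat v_i=v_i$. The last equation of (4.12) is then the last equation of (4.11), with $\phi_jE_i/\delta$ added to the argument of $X_i$. The Jacobians of (4.11) and (4.12) at the solution therefore differ by invertible row operations. The implicit function theorem supplies the required family. $\square$

#### The choice of phases

**Lemma 4.6.** *There is $K_0$, depending only on $B$ and $\sigma$, with the following property. Suppose that $1/2<\bar\lambda<2$ and that every relay switches at least $K_0$ times in $\bar z$. Then:*

*a) $\mathcal A'$ is nonempty and dense in $\mathcal A$.*

*b) If $\bar\lambda=1$ and $\gamma\in\mathbb R^r$ is not a multiple of $h$, then for some $\theta\in\mathcal A'$*

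$$W(\theta):=\sum_{j=1}^L\gamma_{k(j)}\epsilon_j\zeta_j(\theta)\ne0.$$

*Proof.* a) A function $\rho_i$ is determined by $r$ and two sign vectors, so only finitely many such functions can occur. Hence there are constants $1<\varrho<\Lambda$, depending only on $B$ and $\sigma$, with two properties. Each $\rho_i$ has its range in $[\Lambda^{-1},\Lambda]$. Each $\rho_i$ attains every value in $[\varrho^{-1},\varrho]\setminus\{1\}$ at a point where $X_i\dot X_i\ne0$.

Choose $K_0\ge4$ with $\varrho^{K_0-2}>2\Lambda^2$. Since $h\neq0$, we have $K\ge K_0$. Every number between $(2\Lambda^2)^{-1}$ and $2\Lambda^2$ is a product of $K-2$ factors from $[\varrho^{-1},\varrho]\setminus\{1\}$. Consequently:

$(*)$ any two phases $\theta_{i-1},\theta_i$ at which the corresponding products $X\dot X$ are nonzero can be completed to a point of $\mathcal A$.

Here $\theta_0$ means $\theta_K$. Thus $\mathcal A$ is a nonempty hypersurface, on which any $K-1$ of the phases are local coordinates. In particular $\theta_i$ can be varied with $\theta_{i-1}$ fixed. This moves the argument of $X_i$ in (4.8) at the rate $\bar\phi_j>0$. The zeros of $X_i$ are isolated, so each set $\{\zeta_j\ne0\}$ is open and dense in $\mathcal A$.

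b) The function $W$ is continuous on $\mathcal A$. By a), it suffices to show that it does not vanish identically there.

*Case 1: $\gamma_k=0$ whenever $h_k=0$.* Only active switchings contribute to $W$. Put $\nu_i=\gamma_{k(j_i)}/h_{k(j_i)}$. These numbers are not all equal, because every relay switches and $\gamma$ is not a multiple of $h$. By (4.6)–(4.8),

$$W=-\frac\mu2\sum_{i=1}^K\nu_i\,(v_{i+1}^2-v_i^2).$$

Since $\bar\lambda=1$, the increments $v_{i+1}^2-v_i^2$ can be any sufficiently small nonzero numbers with sum zero. They can therefore be chosen with $W\neq0$.

*Case 2: $\gamma_k\ne0$ and $h_k=0$ for some $k$.* Choose a stage $i$ inside which relay $k$ switches. Fix $\theta_{i-1}$ as in $(*)$, which also fixes $\omega_i$. For $\varphi\in\mathbb R$ put

$$F(\varphi)=\sum_{j_{i-1}<j<j_i}\gamma_{k(j)}\epsilon_j\,X_i\big((1-\bar\phi_j)\omega_i+\bar\phi_j\varphi\big).$$

We claim that $F$ is not $P_i$-periodic. The fractions $\bar\phi_j$ in this sum are distinct. Let $\phi_*\in(0,1)$ be the smallest one with a nonzero coefficient, and consider the mean value over $\mathbb R$ of

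$$F(\varphi)\exp(-2\pi\mathrm i\,\phi_*\varphi/P_i).$$

Terms with $\bar\phi_j>\phi_*$ contribute nothing, since $\phi_*$ is not an integer multiple of $\bar\phi_j$. The mean is thus a nonzero multiple of the first Fourier coefficient of $X_i$. That coefficient is nonzero, because $\ddot X_i$ is a constant plus a nonzero multiple of the indicator of a proper arc of $\mathbb R/P_i\mathbb Z$. For a $P_i$-periodic $F$ the mean would vanish, as $\phi_*\notin\mathbb Z$. This proves the claim.

By continuity we can choose $\theta_i$ with $F(\theta_i+P_i)\ne F(\theta_i)$ and $X_i(\theta_i)\dot X_i(\theta_i)\ne0$. Complete $\theta_{i-1},\theta_i$ to a point of $\mathcal A$ by $(*)$. Adding $P_i$ to $\theta_i$ gives a second point of $\mathcal A$, with the same speeds and initial phases. Only the $\zeta_j$ with $j_{i-1}<j<j_i$ change. The two values of $W$ differ by

$$v_i^2\big(F(\theta_i+P_i)-F(\theta_i)\big)\ne0,$$

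so one of them is nonzero. $\square$

*Proof of Theorem 4.1.* Starting from Lemma 4.4 and applying Lemmas 4.6 a) and 4.5 repeatedly, we obtain regular turns of orders $1,\dots,n$. Taking $\delta$ small at each step keeps the multiplier in $(1/2,2)$ and makes every relay switch at least $K_0$ times. It also ensures that a multiplier different from $1$ stays different from $1$.

The matrix $B_{[1]}$ has a symmetrizer, whereas $B_{[n]}=B$ has none by Lemma 4.2. Choose $r$ such that $B_{[r]}$ has a symmetrizer $D$ and $B_{[r+1]}$ has none. Then $\gamma=Dw$ is not a multiple of $h$. Indeed, $Dw=\nu h$ would give

$$\nu\hat b=B_{[r]}^{\mathsf T}Dw=DB_{[r]}w=Db,$$

and $\operatorname{diag}(D,\nu)$ would be a symmetrizer of $B_{[r+1]}$.

If the multiplier still equals $1$ at this order $r$, choose $\bar\theta$ by Lemma 4.6 b). The offsets (4.9) then satisfy

$$\sum_jD_{k(j)}\epsilon_j\vartheta_j=\delta^2\big(W(\bar\theta)+o(1)\big)\ne0.$$

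By Lemma 4.3, the multiplier of $z^\delta$ is not $1$. In either case we arrive at an exact turn $z$ of order $n$ with $\lambda\ne1$.

Reversing time preserves the equation and replaces $\lambda$ by $1/\lambda$. So we may assume $\lambda>1$. Put $t'=t_L/(\lambda-1)$ and $Y(t'+t)=z(t)$. This defines $Y$ on $[t',\lambda t']$. The rule $Y(\lambda t)=\lambda^2Y(t)$ extends it to the required solution on $(0,\infty)$. $\square$

### 4.4 The fixed-point argument

We return to the setting of Theorem 2.1 b), with $T_0$ and $\bar s$ as in (4.2). Choose a class $J$ of $G_{ZZ}$ for which $G_{JJ}$ is not reciprocal, and put $R=Z\setminus J$. The sensors in $J$ will oscillate, while those in $R$ stay on target.

For $|q-p^0|\le C_0T_0$, define the affine function $\sigma(q)\in\mathbb R^n$ by

$$\sigma_{Z^c}=\bar s,\qquad (q-G\sigma)_Z=0.$$

Suppose that a vector $s$ satisfies $s_{Z^c}=\bar s$ and $(q-Gs)_R=0$. Then $(\sigma-s)_Z=G_{ZZ}^{-1}(q-Gs)_Z$. Block triangularity gives $(G_{ZZ}^{-1})_{JJ}=G_{JJ}^{-1}$, and hence

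$$(q-Gs)_J=G_{JJ}\big(\sigma_J(q)-s_J\big). \tag{4.13}$$

By Lemma 4.1 b) and (4.1), the pair $(G_{JJ},G_{JJ}\sigma_J(p^0))$ is dominant. Let $Y$ and $\lambda$ be given by Theorem 4.1 for this pair.

**Lemma 4.7.** *Suppose that no component of $Y(1)$ vanishes. Then there is a solution of (1.1)–(1.2) on some interval $[0,t_*]$ with $y_R=0$ and*

$$y_J(t)=Y(t)+o(t^2)\qquad\text{as }t\to0.$$

*For each $k\in J$, the zeros of $y_k$ in $(0,t_*]$ are simple and form a sequence tending to $0$.*

*Proof.* *Step 1: one period of the scaling.* For small $\xi\in\mathbb R^{2|J|}$ and $e\in C([1,\lambda];\mathbb R^{J})$, let $\eta(\cdot\,;\xi,e)$ solve

$$
\ddot\eta=G_{JJ}\big(\sigma_J(p^0)+e-\operatorname{sgn}\eta\big)\ \text{ on }[1,\lambda],\qquad (\eta,\dot\eta)(1)=(Y,\dot Y)(1)+\xi.
$$

The zeros of the components of $Y$ in $[1,\lambda]$ are simple, distinct and interior. Applying the implicit function theorem to them in succession, we see that $\eta$ has the same sequence of simple zeros, at times which are $C^1$ in $(\xi,e)$. So the map

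$$\Phi(\xi,e)=\big(\lambda^{-2}\eta(\lambda),\,\lambda^{-1}\dot\eta(\lambda)\big)-(Y,\dot Y)(1)$$

is $C^1$ near $(0,0)$, and $\Phi(0,0)=0$. Put $A=\partial_\xi\Phi(0,0)$.

*Step 2: a linear recursion.* Choose $\nu\in(1,\lambda)$ which is not the modulus of an eigenvalue of $A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\nu$. For an integer $i_0$ and a sequence $(F_i)_{i<i_0}$ with $\sup_i\nu^{-i}|F_i|<\infty$, the Lyapunov–Perron formula

$$
\xi_i'=\sum_{j<i}A^{i-1-j}\Pi_-F_j-\sum_{i\le j<i_0}A^{i-1-j}\Pi_+F_j\qquad(i\le i_0) \tag{4.14}
$$

gives a solution of $\xi'_{i+1}=A\xi'_i+F_i$. Negative powers of $A$ are taken on the range of $\Pi_+$. Summing geometric series yields

$$\sup_i\nu^{-i}|\xi_i'|\le C_A\sup_i\nu^{-i}|F_i|,$$

with $C_A$ independent of $i_0$.

*Step 3: the operator.* Let $i_0$ be very negative and put $t_*=\lambda^{i_0}\le T_0$. Let $\mathcal M$ consist of the pairs $(q,(\xi_i)_{i\le i_0})$ such that

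- $q:[0,t_*]\to\mathbb R^n$ is $C_0$-Lipschitz and $q(0)=p^0$;
- $|\xi_i|\le\nu^i$ for all $i\le i_0$.

This set is convex. It is compact for uniform convergence of $q$ and coordinatewise convergence of $\xi$.

Given a point of $\mathcal M$ and $i<i_0$, put $e_i(t)=\sigma_J(q(\lambda^it))-\sigma_J(p^0)$ for $1\le t\le\lambda$. Then $\|e_i\|_\infty\le C\lambda^i$. Define

$$\hat y(t)=\lambda^{2i}\eta(\lambda^{-i}t;\xi_i,e_i)\qquad\text{for }\lambda^i<t\le\lambda^{i+1},$$

and define $s$ on $(0,t_*]$ by

$$s_J=\operatorname{sgn}\hat y,\qquad s_{Z^c}=\bar s,\qquad (q-Gs)_R=0.$$

By Lemma 4.1, the last condition determines $s_R$, and $s$ is an input. Set $q'=p[s]$. Let $\xi'$ be given by (4.14) with $F_i=\Phi(\xi_i,e_i)-A\xi_i$.

Since $\Phi$ is $C^1$, we have $|F_i|\le o(\nu^i)+C\lambda^i$ as $i\to-\infty$, uniformly in $(q,\xi)$. As $\nu<\lambda$, this is at most $\nu^i/C_A$ for all $i<i_0$, provided $i_0$ is sufficiently negative. Together with (2.3), this shows that $(q,\xi)\mapsto(q',\xi')$ maps $\mathcal M$ into itself.

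The operator is continuous. Convergence in $\mathcal M$ implies convergence of the switching times in each interval $(\lambda^i,\lambda^{i+1}]$. Hence the inputs converge in $L^1$, and the drifts converge uniformly by (2.3). The series (4.14) converge by dominated convergence. The Schauder–Tychonoff theorem now gives a fixed point.

*Step 4: identification.* At the fixed point, $\xi_{i+1}=\Phi(\xi_i,e_i)$. The pieces of $\hat y$ therefore join to a $C^1$ function. It satisfies $\hat y(0+)=\dot{\hat y}(0+)=0$ and

$$\ddot{\hat y}=G_{JJ}(\sigma_J(q)-s_J).$$

Let $y$ be the true output for the input $s$. Since $q=p[s]$, we have $\ddot y=q-Gs$. Thus $y_R=0$, and $y_J=\hat y$ by (4.13). Together with (4.2), this proves (1.2). The asymptotics and the statement on zeros follow from Step 1, because $(\xi_i,e_i)\to0$ as $i\to-\infty$. $\square$

### 4.5 Conclusion of the proofs

*Proof of Theorem 2.1 b).* Each $Y_c(t)=c^{-2}Y(ct)$, $c>0$, has the properties listed in Theorem 4.1. Let $c$ range over a short interval on which no component of $Y$ vanishes. If the interval is short enough, different functions $Y_c$ have different switching times. The difference of two of them is then nonzero and self-similar, so it is not $o(t^2)$.

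Apply Lemma 4.7 to each $Y_c$, and extend the solutions to $[0,T]$ by Lemma 5.1. No two of them agree near $0$. The vector $Y_c(t)$ never vanishes for $t>0$, so $|Y_c(t)|/t^2$ has a positive lower bound. This gives the stated estimate.

If $G_{ZZ}$ is irreducible, then $R$ is empty. Every $y_k$ is then nonzero almost everywhere on $[0,t_*]$, and the solution is strict there. $\square$

*Proof of Theorem 2.2.* Now $J=Z=\{1,\dots,n\}$. Rescale $Y$ so that no component of $Y(1)$ vanishes. We run the construction of Lemma 4.7 backwards in time.

Take cut-off functions $\chi_k\in C_c^\infty(\Omega)$ with disjoint supports and $\chi_k=1$ near $x_k$. For $c\in\mathbb R^{3n}$ put

$$\psi_c=\sum_k\chi_k\big(c_{k0}+c_{k1}|x-x_k|^2+c_{k2}|x-x_k|^4\big).$$

For the initial datum $u_0+\psi_c$, the map $c\mapsto(y(0),\dot y(0),p(0))$ has a triangular Jacobian, with diagonal entries $1$, $2d$ and $8d(d+2)$. It is thus a diffeomorphism from a neighbourhood of $0$ onto a neighbourhood of $(0,0,p^0)$. By the Remark in the Appendix, $C_0$ can be taken uniform for $|c|\le1$, and the drift is continuous in $(s,c)$.

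For $(q,\xi)\in\mathcal M$, define $\hat y$ and $\xi'$ as before. Use the input $s(t)=\operatorname{sgn}\hat y(t_*-t)$, and choose $c$ so that

$$(y(0),\dot y(0),p(0))=\big(\hat y(t_*),-\dot{\hat y}(t_*),q(t_*)\big).$$

This $c$ depends continuously on $(q,\xi)$ and tends to $0$ uniformly as $t_*\to0$. With $p$ the resulting drift, put

$$q'(t)=p^0+p(t_*-t)-p(t_*).$$

We again have a continuous map of $\mathcal M$ into itself, and hence a fixed point. There the function $q(t)-p(t_*-t)$ is constant. It vanishes at $t=t_*$ by the choice of $c$. Hence $p(t)=q(t_*-t)$ and $y(t)=\hat y(t_*-t)$, so $s$ is a solution on $[0,t_*]$.

All $y_k(0)$ are nonzero, and no sensor is on target before $t_*$. The pair $(G,p(t))$ stays dominant. Applying Theorem 2.1 a) at each $t<t_*$ gives uniqueness on $[0,t_*]$. At $t_*$ all sensors are on target, so Theorem 2.1 b) gives the continuations. $\square$

## 5 Appendix

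We prove here the facts about the parabolic problem used above.

*Proof of Proposition 2.1.* The equations for $\kappa$ are solved by

$$
\kappa_j(t)=e^{-t/\beta_j}\kappa_j^0-\frac1{\beta_j}\int_0^te^{-(t-t')/\beta_j}\sum_k\alpha_{jk}s_k(t')\,dt'. \tag{5.1}
$$

So $\kappa$ and $\dot\kappa$ are bounded uniformly over all inputs, and

$$\max_{[0,t]}|\kappa-\tilde\kappa|\le C\int_0^t|s-\tilde s|.$$

By (II), $f(r)\operatorname{sgn}r\le c_1+c_2|r|$ for $|r|\ge1$. Spatially constant sub- and supersolutions therefore bound $u$ independently of the input. We may thus treat $f$ as globally Lipschitz. Standard theory gives existence and uniqueness, and the maximum principle gives

$$\|u(t)-\tilde u(t)\|_{L^\infty(\Omega)}\le C\max_{[0,t]}|\kappa-\tilde\kappa|. \tag{5.2}$$

Let $U'\Subset U\Subset\Omega$ be concentric balls, and write $\|v\|_{i,U}=\sup_{t'\le t}\|v(t')\|_{W^{i,\infty}(U)}$. A bounded solution of $v_t-\Delta v=F$ satisfies

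$$
\|v\|_{i+1,U'}\le C\big(\|v\|_{0,U}+\|F\|_{i,U}+\|v(0)\|_{W^{i+1,\infty}(U)}\big), \tag{5.3}
$$

with $C$ independent of $t\le T$. To see this, take $\chi\in C_c^\infty(U)$ equal to $1$ near $\overline{U'}$, and apply Duhamel's formula in $\mathbb R^d$ to

$$(\partial_t-\Delta)(\chi v)=\chi F+v\Delta\chi-2\operatorname{div}(v\nabla\chi).$$

For the first term, use the integrable bound $\|\nabla e^{t\Delta}\|_{L^\infty\to L^\infty}\le Ct^{-1/2}$. The other terms are supported at a positive distance from $U'$, where all derivatives of the heat kernel are bounded.

Iterate (5.3) on balls around $x_k$ whose radii decrease to a positive limit. By (II) and (III), every spatial derivative of $u$ is bounded near $x_k$, uniformly in time and in the input. The equation then shows that these derivatives are uniformly Lipschitz in time. The same iteration for $u-\tilde u$, starting from (5.2), bounds each of its spatial derivatives near $x_k$ by $C\max_{[0,t]}|\kappa-\tilde\kappa|$.

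We may now differentiate

$$\dot y_k=\Big(\Delta u+f(u)+\sum_jg_j\kappa_j\Big)(x_k)$$

and substitute the equations for $\dot\kappa_j$. This gives (2.1) and (2.2). The drift is a smooth function of $\kappa$ and of the spatial derivatives of $u$ of order at most four at the sensors. The remaining assertions follow. $\square$

**Remark.** Replace $u_0$ by $u_0+\psi$, where $\psi$ ranges over a bounded subset of a finite-dimensional subspace of $C_c^\infty(\Omega)$. All bounds above are uniform in $\psi$, and the difference estimates acquire only the term $C\|\psi-\tilde\psi\|$. Thus $p\in C([0,T];\mathbb R^n)$ depends continuously on $(s,\psi)$, with the $L^1$ topology on inputs.

The last lemma is the counterpart, for Definition 2.1, of the existence theorem of [4].

**Lemma 5.1.** *Every solution on $[0,t']$, where $0\le t'<T$, extends to a solution on $[0,T]$.*

*Proof.* For $\varepsilon>0$, extend the input step by step according to

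$$s^\varepsilon(t)=\operatorname{sgn}y^\varepsilon(\max\{t-\varepsilon,t'\}),\qquad t>t'.$$

Along a sequence $\varepsilon\to0$, these inputs converge weakly-$*$ to an input $s$. By (5.1), $\kappa^\varepsilon\to\kappa$ uniformly. By (5.2), $y^\varepsilon\to y$ uniformly. At each $t>t'$ with $y_k(t)\ne0$, we therefore have $s_k^\varepsilon(t)=\operatorname{sgn}y_k(t)$ for small $\varepsilon$. Hence $s$ satisfies (1.2). $\square$

## 6 Concluding remarks

The proof of Theorem 2.1 uses the parabolic equation only through (2.1), (2.3) and the continuation of solutions. The theorem therefore also holds for linear relay systems

$$\dot\xi=\mathsf A\xi-\mathsf Bs,\qquad s\in\operatorname{Sgn}(\mathsf C\xi),\qquad \mathsf C\mathsf B=0,$$

with $G=\mathsf C\mathsf A\mathsf B$ and $p=\mathsf C\mathsf A^2\xi$, provided that $G$ is nonnegative and $(G,p^0)$ is dominant. All principal minors of such a $G$ are positive. So the condition on minors used in [10] does not give uniqueness of Filippov solutions in relative degree two, even for three relays and $G$ arbitrarily close to the identity.

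Dominance is an essential hypothesis of the proof. It keeps each added oscillator confined and keeps the relays on target from saturating. We make no claim about networks without it, such as those whose sensors lie outside the devices.

The solutions constructed here have carefully chosen phases. We do not estimate the amplitude they eventually reach, nor the size of the set of initial data that behave similarly. Whether typical trajectories of a nonreciprocal network fail to settle at the set points remains open.
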